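# Extrapolating the parameters of flat parametric timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zone extrapolation cannot make synthesis for parametric timed automata (PTAs) terminate when a bound on a parameter converges towards a constant. We show that the parameter itself can be extrapolated in *p-flat* PTAs, in which every strongly connected component that has a cycle and mentions a parameter is a simple cycle. With any number of clocks and one unbounded rational parameter $p$, the solution set for reachability or liveness is computable. It is periodic in $1/|p-c|$ near finitely many rational constants $c$, periodic in $p$ near infinity, and a finite union of intervals elsewhere. Every such set occurs. With several parameters, exact synthesis remains possible on polyhedral domains that avoid a computable set of codimension two, points at infinity included. The restriction to one rational parameter is sharp: for p-flat PTAs with $k$ rational and $l$ integer parameters, universality of the solution set is decidable if and only if $2k+l\le 2$.

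## 1 Introduction

Timed automata (TAs) [AD94] model systems whose correctness depends on delays. Parametric timed automata (PTAs) [AHV93] allow these delays to be unknown. The central task is then *synthesis*: computing the set of parameter valuations for which a property holds. This is impossible in general, since emptiness of that set is undecidable for one bounded rational parameter [Mil00].

The exploration of a TA terminates thanks to *extrapolation*, which identifies the clock values above the largest constant. Arcile and André [AA22] studied this idea for PTAs and singled out two obstacles: a parameter may be unbounded, and a bound on a parameter may converge towards a constant, as in $p\ge 1/n$. They asked for a subclass of PTAs in which the parameters themselves can be extrapolated at such constants. No operation on zones is enough for this. A solution set such as $\{1/n : n\ge1\}$ is not a finite union of polyhedra, so a finite zone graph cannot produce it.

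We exhibit such a subclass. The idea is that the two obstacles are the same: if time is measured in units of $|p-c|$, a parameter converging towards $c$ becomes an unbounded one.

### 1.1 Related works

*Extrapolation.* Extrapolation for TAs goes back to [DT98] and was refined in [BBLP06]. Parametric versions appear in [ALR15, AA22]. They act on clocks and do not guarantee termination with an exact result over the rationals.

*Parameter synthesis.* Exact synthesis is known for integer parameters that are bounded [JLR15], or that are all upper bounds or all lower bounds [BL09]. Over the rationals it is known for one clock [ALM20], and under strong restrictions on guards or resets [ALR19, ALR21]. In discrete time, emptiness is decidable with two parametric clocks and one parameter [BO17, GH21]. It is undecidable with three clocks and one parameter [BBLS15], and with two clocks and two parameters [TW26]. See [And19] for a survey.

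*Flat automata.* Comon and Jurski accelerated cycles of difference constraints [CJ98] and described the reachability relation of TAs [CJ99]. Acceleration with parameters, without a termination guarantee, appears in [AAB00]. Jaubert and Reynier analysed flat TAs under a parametric enlargement of their guards [JR11].

The closest work is that of Bozga, Iosif and Lakhnech on flat counter automata with integer parameters [BIL09]. They prove reachability decidable for one loop, and undecidable in general by Hilbert's tenth problem. Our Lemma 2 adapts their acceleration to dense time and strict guards. The new ingredient is that extrapolating the clocks bounds the products that acceleration creates, so that a change of time unit makes them linear. Our negative results pack a Diophantine witness into the parameters, as Tan and Wang do [TW26], but with a different encoding that needs no nested loops.

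### 1.2 Contributions

We consider *p-flat* PTAs (Definition 2). They contain all TAs, all flat PTAs, and the toy examples of [AA22]. The number of clocks is arbitrary, and the properties are reachability and liveness.

- With one rational parameter, exact synthesis terminates, and we characterize the solution sets (Theorem 2).
- With any number of parameters, exact synthesis terminates on polyhedral domains that avoid the pairwise intersections of finitely many computable hyperplanes, including those at infinity (Theorem 1).
- We determine the numbers of parameters for which universality is decidable (Theorems 3 and 4).

| Parameters of a p-flat PTA | Emptiness | Universality |
|---|---|---|
| one rational | decidable | decidable |
| two integer | decidable | decidable |
| two, at least one rational | open (see Proposition 3) | undecidable |
| three or more | undecidable | undecidable |

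*Outline.* Section 2 gives the preliminaries. Section 3 describes p-flat PTAs by arithmetic formulas. Section 4 extrapolates the parameters. Section 5 proves the negative results, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Clocks, parameters and guards

We fix clocks $x_1,\dots,x_H$, with values in $\mathbb R_{\ge0}$, and parameters $p_1,\dots,p_K$. A *valuation* is a vector $v\in\mathbb Q^K$. Parameters are rational unless they are declared integer. A *guard* is a conjunction of inequalities $x_i\bowtie \alpha_0+\sum_j\alpha_jp_j$, with integer $\alpha_j$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The symbol $\lhd$ stands for $<$ or $\le$. Polyhedra have rational coefficients and may have strict faces.

### 2.2 Parametric timed automata

**Definition 1 (PTA).** A PTA $\mathcal A$ has a finite set of locations, an initial location, and a guard $I(\ell)$ for each location $\ell$, called its *invariant*. It also has a finite set of edges $(\ell,\gamma,R,\ell')$, where $\gamma$ is a guard and $R$ is a set of clocks.

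Fix a valuation. A *state* is a pair $(\ell,w)$, where the clock vector $w$ satisfies $I(\ell)$. A *step* along $(\ell,\gamma,R,\ell')$ chooses $d\ge0$ such that $w+d$ satisfies $I(\ell)$ and $\gamma$. It then resets the clocks of $R$ to $0$ and arrives in a state of $\ell'$. A *run* is a sequence of steps. Unless stated otherwise, it starts in the initial location with all clocks at $0$.

**Definition 2 (p-flat PTA).** A PTA is *p-flat* if each strongly connected component of its control graph is of one of these types:

1. a single location without a self-loop;
2. a simple cycle;
3. a component whose invariants and internal edges mention no parameter.

It is *flat* if only the first two types occur.

*Computation problems.* Given target locations $T$, *reachability* asks for a run that visits $T$. *Liveness* asks for an infinite run that visits $T$ infinitely often; as in [AA22], time need not diverge. The *solution set* $\mathrm{Sol}$ consists of the valuations for which the chosen property holds. *Emptiness* and *universality* ask whether no valuation, respectively every valuation, of the parameter domain is in $\mathrm{Sol}$. For reachability, universality fails exactly when some valuation is safe.

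**Example 1.** Take a cycle of two edges through the initial location. The first has guard $y=2$ and resets $y$. The second has guard $x=3p$ and resets $x$. An edge with guard $x=0\wedge y=1$ leads from the initial location to the target. After $n$ turns we have $y=n(3p-2)$, so
$$\mathrm{Sol}=\{\tfrac23+\tfrac1{3n}: n\ge1\}.$$
This set accumulates at $2/3$. In the coordinate $\lambda=1/(p-\frac23)$ it is the periodic set $\{3,6,9,\dots\}$.

### 2.3 Arithmetic

*Mixed linear arithmetic* (MLA) is the first-order theory of $(\mathbb R,\mathbb Z,+,<,1)$. We use three known results.

**Fact 1 ([Wei99, BFL08]).** MLA is decidable. Every MLA-definable subset of $\mathbb R^r$ is effectively a finite union of sets $Z+\Delta$, where $Z\subseteq\mathbb Z^r$ is Presburger-definable and $\Delta\subseteq[0,1)^r$ is a polyhedron.

Hence a nonempty definable set has a rational point, and a bounded one is a finite union of polyhedra. A definable $Y\subseteq[0,\infty)$ is *ultimately periodic*: its bounded segments are finite unions of rational intervals, and $\lambda\in Y\Leftrightarrow\lambda+\rho\in Y$ for some rational $\rho>0$ and all large $\lambda$.

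**Fact 2 ([CJ99, FQSW20]).** For a TA and locations $\ell,\ell'$, the set of $(w,w')$ such that a run leads from $(\ell,w)$ to $(\ell',w')$ is effectively MLA-definable.

Our runs end with an edge. This is enforced by a fresh clock that every edge resets.

**Fact 3 ([MS25]; see also [BIL09, BGW17]).** Extend Presburger arithmetic with the map $n\mapsto tn$, for a single integer variable $t$ that is never quantified. It is decidable whether a formula whose only free variable is $t$ holds for some $t$.

This combines the quantifier elimination of [MS25] with the decision procedure given there for existential formulas.

## 3 An arithmetic description of p-flat PTAs

### 3.1 Changing the time unit and capping the clocks

Let $u=(u_0,\dots,u_K)$ be rational with $u_0>0$. Let $\mathcal A[u]$ be the TA in which each constant $\alpha_0+\sum_j\alpha_jp_j$ is replaced by the linear form $\sum_{j\ge0}\alpha_ju_j$. The valuation $v$ corresponds to $u=(1,v)$. Multiplying $u$ by a positive rational only rescales time, so it preserves reachability and liveness.

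Write $\|u\|=\max_j|u_j|$. Put $M=C_0\|u\|$, where $C_0$ exceeds $\sum_j|\alpha_j|$ for every constant of $\mathcal A$. The *cap* of a clock vector replaces each $w_i$ by $\min(w_i,M)$. This is the classical extrapolation [BBLP06], with a bound that depends on the valuation.

**Lemma 1.** Two states with the same location and the same cap allow the same steps, and their successors have the same cap.

*Proof.* Every constant of $\mathcal A[u]$ is smaller than $M$, so all values $\ge M$ satisfy the same inequalities. Delays and resets preserve equality of caps. ∎

We may therefore cap the clocks at any point of a run.

### 3.2 Accelerating a cycle

**Lemma 2.** Let $\pi$ be a cycle of $\mathcal A$. One can compute $N,D\ge1$ and, for each $N\le r<N+D$, a finite conjunction $\Theta_r$ of homogeneous linear inequalities with the following property. For all $u$ and $k\in\mathbb N$, the TA $\mathcal A[u]$ has a run of duration $\delta$ along $\pi^{r+kD}$ from $w$ to $w'$ if and only if $\Theta_r(w,w',\delta,u,ku)$ holds.

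*Proof.* **Difference constraints.** Describe each state of the run by a *layer* of variables: the current time $t_0$, and the time $t_i$ of the last reset of each $x_i$. Thus $x_i=t_0-t_i$. A step from layer $t$ to layer $t'$ is expressed by:

- $t'_0\ge t_0$;
- $t'_i=t'_0$ if $x_i$ is reset, and $t'_i=t_i$ otherwise;
- the source invariant on the values $t_0-t_i$;
- the source invariant and the guard on the values $t'_0-t_i$;
- the target invariant on the values $t'_0-t'_i$.

These are conjunctions of constraints $\xi-\xi'\lhd c(u)$, with $c$ linear.

For $n\ge1$, let $\Gamma_n$ be the graph of the constraints for $\pi^n$. The constraint $\xi-\xi'\lhd c(u)$ gives an arc from $\xi'$ to $\xi$. Its weight is $(c(u),-1)$ if the constraint is strict and $(c(u),0)$ otherwise, in the lexicographically ordered group $\mathbb R\times\mathbb Z$.

Such a system is satisfiable exactly when no simple cycle has negative weight. Fix the values of the *boundary* variables, those of the first and last layers, by tying them to an extra origin vertex. The criterion then says that these values extend to a solution if and only if:

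1. every simple cycle of $\Gamma_n$ has weight at least $(0,0)$;
2. every simple path from a boundary variable $\xi'$ to a boundary variable $\xi$ has weight at least $(\xi-\xi',0)$.

**Semilinearity.** The arcs of $\Gamma_n$ form $n$ consecutive copies of the arcs of $\Gamma_1$. A set of arcs is thus a word of length $n$ whose letters are sets of arcs of $\Gamma_1$. Being a simple cycle is a monadic second-order property of this word, and so is being a simple path between two specified boundary variables. These finitely many languages are therefore effectively regular.

By Parikh's theorem, the letter counts of each language form a computable finite union of linear sets. Length and weight are additive in the letter counts, and every nonzero period has positive length. Let $D$ be a common multiple of the lengths of all nonzero periods.

**One period suffices.** Consider a linear set whose periods have lengths $n_1,\dots,n_s$ and weights $b_1,\dots,b_s$, with $s\ge1$. Define a *ray* as follows. Start from the base, add each period $j$ fewer than $D/n_j$ times, choose an index $j^*$, and add period $j^*$ another $k'D/n_{j^*}$ times, where $k'$ ranges over $\mathbb N$. There are finitely many rays, and they do not depend on $u$.

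Given $u$, let $j^*$ minimize $(D/n_j)b_j$. Replacing $D/n_j$ copies of period $j$ by $D/n_{j^*}$ copies of period $j^*$ preserves the length and does not increase the weight. So for each element of the linear set, some element of a ray has the same length and no larger weight. It is thus necessary and sufficient to impose conditions 1 and 2 on the rays.

Take $N$ larger than the initial length of every ray, and than the length of every linear set without periods. For $n=r+kD$, a ray has no element of length $n$ unless its initial length $n'$ is congruent to $r$ modulo $D$. In that case it has exactly one, with $k'=k+(r-n')/D\ge1$.

The real part of the weight of this element is $f(u)+g(ku)$, for linear forms $f$ and $g$. Since $k'\ge1$, whether it contains a strict arc does not depend on $k$. Each such ray therefore gives one linear inequality. Finally, set $t_0=0$ and $t_i=-w_i$ in the first layer, and $t_0=\delta$ and $t_i=\delta-w'_i$ in the last. ∎

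### 3.3 Bounded products

For a linear form $g$ and a constant $C$, define the *bounded product*
$$\mathsf P_g(n,y)\;:\Longleftrightarrow\; n\in\mathbb N\;\wedge\;y=n\,g(u)\;\wedge\;|y|\le C\|u\|.$$

**Proposition 1.** Given a p-flat PTA and a reachability or liveness property, one can compute:

- a finite set $G$ of pairwise non-proportional nonzero integer linear forms, containing $u_0$;
- a constant $C$;
- a formula $\varphi(u)$, built from linear inequalities and atoms $\mathsf P_g$ with $g\in G$, using $\wedge$, $\vee$ and existential quantifiers over reals and integers.

For rational $u$ with $u_0>0$, $\varphi(u)$ holds if and only if $\mathcal A[u]$ has the property.

We call the elements of $G$ *drifts*. In Example 1, each turn of the cycle shifts $y$ by the drift $3u_1-2u_0$.

*Proof.* We first describe the relation between the capped clock vectors $w,w'\in[0,M]^H$ at the two ends of a run. Both $\|u\|$ and $M$ are linearly definable, and so is a single step. A finite run crosses a chain of components. By Lemma 1, it suffices to treat each component and compose the relations.

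*Simple cycles.* A run inside the component follows some $\pi^n$ and then a proper prefix of $\pi$. The prefix and the cases $n<N$ are finite compositions of steps. For $n=r+kD$, the relation is
$$\exists w'',\delta:\ \Theta_r(w,w'',\delta,u,z)\ \wedge\ w'=\min(w'',M),\qquad\text{with } z=ku.$$
Treat $z$ and $M$ as free real variables and eliminate the quantifiers. After substituting $z=ku$, we obtain a positive Boolean combination of inequalities
$$f+k\,g(u)\lhd0,$$
where $g$ is linear and $f$ is linear in $(w,w',u,M)$. As the clocks are capped, there is a computable $C_1$ with $|f|,|g(u)|\le C_1\|u\|$. Take $C\ge2C_1$.

- If $g(u)\ge0$, the inequality implies $0\le kg(u)\le|f|$. It is then equivalent to $\exists y:\mathsf P_g(k,y)\wedge f+y\lhd0$.
- If $g(u)<0$, it is equivalent to $\exists k'\le k\ \exists y:\mathsf P_g(k',y)\wedge f+y\lhd0$. Indeed, the least $k'$ that satisfies the inequality has $|k'g(u)|\le|f|+|g(u)|$.

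*Components without parameters.* For $u_0=1$, the set $\Psi$ of related triples $(w,w',M)$, with $M$ free, is MLA-definable by Fact 2. For general $u_0$, we must express $(w,w',M)/u_0\in\Psi$.

Write $\Psi$ as a finite union of sets $Z+\Delta$, by Fact 1. For each of them, guess the vector $n\in Z$ of integer parts, and put $y_i=n_iu_0$. Then require $(w,w',M)-y\in u_0\Delta$, which is a linear condition. Presburger sets have existential definitions. Since $0\le y_i\le M$, the products are bounded once $C\ge C_0$.

This proves the reachability case.

*Liveness.* An infinite run eventually stays in one component. If this component has no parameter, the states that start an accepting run inside it form a computable union of regions [AD94]. This is a linear condition on $(w,u_0)$.

Otherwise the run ends with $\pi^\omega$, for a simple cycle $\pi$ that meets $T$. As $u$ is rational, $\mathcal A[u]$ has finitely many regions. So $\pi^\omega$ can be followed from $w$ if and only if $\pi^{N+kD}$ can be followed for every $k$. Eliminating $w'$ and $\delta$ from $\Theta_N$ gives a conjunction of inequalities $f(w,u)+kg(u)\lhd0$. Such an inequality holds for all $k$ if and only if $f\lhd0$ and $g(u)\le0$. This is again a linear condition.

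Finally, drop the products by the zero form. Express proportional forms as rational multiples of a single integer form, increasing $C$ if needed. Increasing $C$ preserves all the equivalences above. ∎

## 4 Extrapolating the parameters

### 4.1 Any number of parameters

Let the domain $\mathbb D$ be a nonempty closed polyhedron, possibly unbounded. Let $\widehat{\mathbb D}$ be the closure of the real cone generated by $\{1\}\times\mathbb D$. Its nonzero points with $u_0=0$ are the points of $\mathbb D$ at infinity.

**Definition 3.** The domain $\mathbb D$ is *crossing-free* if no two distinct drifts vanish at the same nonzero point of $\widehat{\mathbb D}$.

This condition is decidable by linear programming. It excludes finitely many subspaces of codimension two.

**Theorem 1.** Consider a p-flat PTA, a reachability or liveness property, and a crossing-free domain $\mathbb D$. One can compute a partition of $\mathbb D$ into finitely many pieces $\mathbb D_i$, each a finite union of polyhedra, together with linear forms $h_i$ and MLA formulas $\Phi_i$. For every valuation $v\in\mathbb D_i$ we have $h_i(1,v)>0$ and
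$$v\in\mathrm{Sol}\iff\Phi_i\!\left(\frac{(1,v)}{h_i(1,v)}\right).$$
Emptiness and universality on $\mathbb D$ are decidable. If no drift vanishes on $\widehat{\mathbb D}\setminus\{0\}$, then $\mathrm{Sol}\cap\mathbb D$ is a computable finite union of polyhedra.

*Proof.* By compactness of $\{u\in\widehat{\mathbb D}:\|u\|=1\}$, there is $\eta>0$ such that
$$\max(|g(u)|,|g'(u)|)\ge\eta\|u\|\qquad\text{for all distinct } g,g'\in G\text{ and all } u\in\widehat{\mathbb D}.$$
For a given rational $\eta$ this is a sentence of linear arithmetic, so $\eta$ can be found by search.

Order $G$. Partition $\mathbb D$ according to the first drift $g$ that minimizes $|g(1,v)|$, and according to the sign of $g(1,v)$. On a piece where this sign is nonzero, let $h=\pm g$ be the positive choice. Otherwise let $h=u_0$. Put $u=(1,v)/h(1,v)$. Since this only changes the time unit, $v\in\mathrm{Sol}$ if and only if $\varphi(u)$ holds.

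For these $u$, every bounded product is linear:

- The value $g(u)$ is a known constant in $\{-1,0,1\}$, so $\mathsf P_g(n,y)$ is an MLA formula.
- For $g'\ne g$, minimality gives $|g'(u)|\ge\eta\|u\|$. So $\mathsf P_{g'}(n,y)$ implies $n\le C/\eta$, and it is a finite disjunction of linear conditions.

These replacements turn $\varphi$ into $\Phi_i$.

The vectors $u$ that come from the piece are the rational points satisfying $u_0>0$, $h(u)=1$ and the homogenized constraints of the piece. A nonempty MLA-definable set has a rational point. Emptiness and universality therefore reduce to MLA sentences.

If no drift vanishes, then $\mathbb D$ is bounded, because $u_0\in G$. Moreover all drifts satisfy $|g(u)|\ge\eta\|u\|$ for some computable $\eta>0$. Hence $\varphi(1,v)$ is equivalent on $\mathbb D$ to an MLA formula, and Fact 1 applies. ∎

### 4.2 One rational parameter

For $c\in\mathbb Q$, the *charts at $c$* are the two maps $\lambda\mapsto c\pm1/\lambda$. The *charts at infinity* are the two maps $\lambda\mapsto\pm\lambda$.

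**Definition 4 (locally periodic set).** Let $\Lambda\subset\mathbb Q$ be finite and let $N,\rho>0$ be rational. Let $\chi$ range over the charts at $\Lambda$ and at infinity. Assume that the sets $\chi([N,\infty))$ are pairwise disjoint and miss $\Lambda$. The *core* is the complement of the union of the sets $\chi([N+\rho,\infty))$.

A set $S\subseteq\mathbb Q$ is *locally periodic* if, for some such $\Lambda$, $N$ and $\rho$:

1. $\chi(\lambda)\in S\iff\chi(\lambda+\rho)\in S$, for every chart $\chi$ and every rational $\lambda\ge N$;
2. the restriction of $S$ to the core is a finite union of rational intervals, possibly reduced to points.

These data define an extrapolation of the parameter. If $p=\chi(\lambda)$ with $\lambda\ge N$, let $\mathsf{Ext}(p)=\chi(\lambda')$, where $\lambda'\in[N,N+\rho)$ is congruent to $\lambda$ modulo $\rho$. Otherwise let $\mathsf{Ext}(p)=p$. Then $\mathsf{Ext}(p)$ lies in the core, and $p\in S$ if and only if $\mathsf{Ext}(p)\in S$. Thus $\Lambda$, $N$, $\rho$ and finitely many intervals represent $S$ exactly.

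**Theorem 2.** For a p-flat PTA with one rational parameter and any number of clocks, the solution sets for reachability and liveness are locally periodic, and their representations are computable. Emptiness, universality and inclusion of such solution sets are decidable. Conversely, every locally periodic set is the reachability solution set of a flat PTA with three clocks and one parameter.

The converse uses the following lemma, which also serves in Section 5.

**Lemma 3.** Consider a system of $m\ge1$ constraints
$$f_j(v)+\sum_{i=1}^r n_i\,g_{ij}(v)\ \bowtie_j\ 0\qquad(1\le j\le m)$$
in unknowns $n_i\in\mathbb N$. The $f_j$, the $g_{ij}$ and a further form $B$ are affine with integer coefficients. One can build a flat PTA with $m+1$ clocks such that, for every valuation $v$:

1. if the target is reachable, the system has a solution;
2. if the system has a solution with $|f_j(v)|+\sum_in_i|g_{ij}(v)|\le B(v)$ for all $j$, the target is reachable.

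*Proof.* Use clocks $x_0,\dots,x_m$ and put $\Pi=(2m+2)B$. A *round* is a path of $m+1$ edges. Its $j$-th edge resets $x_j$, for $1\le j\le m$. Its last edge has guard $x_0=\Pi$ and resets $x_0$.

The PTA starts with a round whose $j$-th guard is $x_0=2jB+f_j$. It then passes through locations $q_1,\dots,q_r$, linked by edges with guard $x_0=0$. On $q_i$ we place a cycle consisting of one round, whose $j$-th guard is $x_j=\Pi+g_{ij}$.

In any run, each round lasts $\Pi$. By induction, $x_j$ is reset at offset $2jB+y_j$ within the round. Here $y_j$ is $f_j$ plus the sum of the $g_{ij}$ over the cycles taken so far, including the current one. At the end of a round we therefore have $x_j=\Pi-2jB-y_j$. The edge to the target requires $x_0=0$, and compares each $x_j$ with $\Pi-2jB$ so as to test $y_j\bowtie_j0$. This proves 1.

Under the hypothesis of 2, take the $i$-th cycle $n_i$ times. Then $|y_j|\le B$ throughout. The offsets $2jB+y_j$ lie in $[0,\Pi]$ and are nondecreasing in $j$, so every round can be executed. ∎

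An initial choice between such PTAs implements a disjunction and preserves flatness. A guard $x_0=0\wedge x_0\bowtie c(v)$ tests a linear condition on the parameters.

*Proof of Theorem 2.* Two non-proportional linear forms on $\mathbb R^2$ have no common nonzero root. So the whole line is crossing-free, and Theorem 1 applies.

Consider one piece, with $h(1,p)=ap+b$. If $a=0$, the solutions in the piece are MLA-definable in $p$. Otherwise put $c=-b/a$. The piece lies on one side of $c$, say $p=c+\sigma/\lambda$ with $\sigma=\pm1$ and $\lambda>0$. Then
$$\frac{(1,p)}{h(1,p)}=\frac{(\lambda,\ c\lambda+\sigma)}{|a|}$$
is affine in $\lambda$, so the solutions in the piece are MLA-definable in $\lambda$. By Fact 1, $\mathrm{Sol}$ is a computable finite union of sets $\chi(Y)\cap\mathbb Q$, with $\chi$ a chart and $Y$ ultimately periodic.

Let $\Lambda$ collect the constants $c$, and let $\rho$ be a common multiple of the periods. For any $N'>0$, the set $\chi(Y)$ is a finite union of intervals outside $\chi([N',\infty))$. So for large enough $N$, it contains or misses $\chi'([N,\infty))$ for every other chart $\chi'$. Take such an $N$, above all periodicity thresholds and satisfying the disjointness requirement. Both conditions of Definition 4 then hold.

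To decide the three problems, pass to common values of $\Lambda$, $N$ and $\rho$ in the same way, and compare the sets on the core.

Conversely, a locally periodic set is a finite union of intervals and of sets $\chi(J+\rho\mathbb N)$, where $J\subseteq[N,N+\rho)$ is an interval. Intervals are tested directly.

- For a chart $c+\sigma/\lambda$, put $\varepsilon=\sigma(p-c)$ and test $\varepsilon>0$. Membership means $1-n\rho\varepsilon\in\varepsilon J$ for some $n$, which implies $n\rho\varepsilon\le1$.
- For a chart $\sigma\lambda$, membership means $\sigma p-n\rho\in J$ for some $n$, which implies $n\rho\le|p|$.

In each case, clear denominators and split on the sign of $p$. Lemma 3 applies with $m=2$ and with $B$ a large multiple of $1+|p|$. ∎

### 4.3 Two integer parameters

**Theorem 3.** For p-flat PTAs with two integer parameters, emptiness and universality are decidable for reachability and liveness.

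*Proof.* Use $\varphi(u)$ with $u=(1,p_1,p_2)$. Every drift can be written $a\,h(p_1,p_2)+b$, with $a,b\in\mathbb Z$. Here $h$ belongs to a nonempty finite set of pairwise non-proportional primitive integer forms in two variables. There is a computable $\eta>0$ such that any two of these forms satisfy $\max(|h|,|h'|)\ge\eta\|(p_1,p_2)\|$.

Split $\mathbb Z^2$ according to the first $h$ that minimizes $|h(p_1,p_2)|$. Consider a drift $ah'+b$ with $h'\ne h$ and $a\ne0$. Its absolute value is at least $\eta\|u\|/2$, except on a computable finite set of valuations. We treat those valuations separately, as TAs. On the others, bounded products by such a drift become linear, as in Theorem 1.

The remaining drifts are $at+b$, for the single integer $t=h(p_1,p_2)$. The real variables of $\varphi$ have constant coefficients, so Fourier–Motzkin elimination removes them. We obtain a formula $\psi(p_1,p_2,t)$ of Presburger arithmetic with multiplication by $t$.

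It remains to ask whether, for some $t$, there is a point $(p_1,p_2)$ of the current piece with $h(p_1,p_2)=t$ that satisfies $\psi$, respectively $\neg\psi$. This is decidable by Fact 3. ∎

## 5 Beyond one rational parameter

With two parameters, the drifts cross at finitely many points, possibly at infinity. We now show that crossings can defeat synthesis. The results are stated for reachability. They extend to liveness by adding a self-loop on the target.

A *Diophantine system* has unknowns $a_1,\dots,a_d\in\mathbb N$ and equations of the forms $a_i=\text{constant}$, $a_i+a_j=a_k$ and $a_ia_j=a_k$. Its solvability is undecidable [Mat93].

### 5.1 Universality

**Theorem 4.** Universality is undecidable for flat PTAs in each of these cases:

1. two rational parameters in $[0,1]$;
2. one rational and one integer parameter;
3. three integer parameters.

Consequently, for p-flat PTAs with $k$ rational and $l$ integer parameters, universality is decidable if and only if $2k+l\le2$.

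In the three cases, no algorithm can output the solution set in a formalism with decidable universality.

We read a valuation as a time unit $e$, a multiplier $\mu$ and a bound $W$. In the three cases, the triple $(e,e\mu,eW)$ is respectively
$$(p_1,p_2,1),\qquad(1,p_1,p_2),\qquad(p_1,p_2,p_3).$$

A *$\mu$-system* is a finite disjunction of systems in unknowns $n_i\in\mathbb N$, whose constraints compare integer combinations of $1$, $\mu$, $W$, $n_i$ and $\mu n_i$. For $\mu\ge0$, call a solution *small* if $1$, $\mu$, the unknowns of its disjunct and the products $\mu n_i$ occurring there are all at most $W$.

Multiply the constraints by $e$ and apply Lemma 3, with $B$ a large multiple of $eW$. For $e>0$, the resulting flat PTA reaches its target only if the $\mu$-system has a solution. It does reach it whenever there is a small solution.

A single multiplier must now perform many different multiplications. The next lemma stores the factors in the orbit of $1$ under $x\mapsto\lfloor\mu x\rfloor$.

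**Lemma 4.** Let $t\ge2$ and $a_1,\dots,a_d$ be integers. There are arbitrarily large integers $m$ such that, for $\mu=m+1/t$ and $f(x)=\lfloor\mu x\rfloor$, we have $f^j(1)\equiv a_j\pmod t$ for $1\le j\le d$.

*Proof.* Put $b_i=f^i(1)$. Then $b_1=m$ and $b_{i+1}=mb_i+\lfloor b_i/t\rfloor$. Increase $m$ by $\delta t^{j-1}$, and write $\Delta b_i$ for the change in $b_i$. We claim that
$$\Delta b_i\equiv\delta t^{j-i}\pmod{t^{j-i+1}}\qquad(1\le i\le j).$$
This is clear for $i=1$. Suppose it holds for some $i<j$. Both $m$ and $b_i$ change by multiples of $t^{j-i}$, hence so does $mb_i$. The term $\lfloor b_i/t\rfloor$ changes by exactly $\Delta b_i/t$. This gives the claim for $i+1$.

So the change adds $\delta$ to $b_j$ modulo $t$, and preserves $b_1,\dots,b_{j-1}$ modulo $t$. Start from any large $m$ and correct $b_1,\dots,b_d$ in turn, each time with $0\le\delta<t$. ∎

*Proof of Theorem 4.* Fix a Diophantine system with $d$ unknowns. For rationals $1\le\mu\le W$, define
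$$W_0=\lfloor W\rfloor,\qquad W_i=\lfloor W_{i-1}/\mu\rfloor\quad(1\le i\le d+1),$$
$$X=W_{d+1},\qquad a_i=\lfloor W_{i-1}-\mu W_i\rfloor\quad(1\le i\le d).$$
Let $f(x)=\lfloor\mu x\rfloor$. For $0\le j\le d$, let
$$E_j(x)=\mu f^j(x)-f^{j+1}(x),$$
the fractional part of $\mu f^j(x)$. Call a valuation *good* if $e>0$, $1\le\mu\le W$, and:

- **(G1)** $\mu\notin\mathbb Z$, $X\ge1$, and $a_i\le X$ for all $i$;
- **(G2)** $E_j(x+1)=E_j(x)+E_j(1)$ for $0\le j\le d$ and all integers $0\le x<X$;
- **(G3)** $E_j(1)=E_0(a_j)$ for $1\le j\le d$;
- **(G4)** the $a_i$ satisfy the linear equations of the system, and $E_j(a_i)=E_0(a_k)$ for each equation $a_ia_j=a_k$.

*A good valuation gives a solution.* Since $E_j(0)=0$, (G2) gives $E_j(x)=xE_j(1)$ for $0\le x\le X$. By (G1), $\theta=E_0(1)$ is positive. By (G3), $E_j(1)=a_j\theta$. The last condition of (G4) thus reads $a_ia_j\theta=a_k\theta$, so the system is satisfied.

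*A solution gives a good valuation.* Given a solution, put $a_0=1$ and $X=\max_{0\le i\le d}a_i$. Choose $t>X^2$, and take $\mu=m+1/t$ from Lemma 4 with $m>X$. With $b_j=f^j(1)$, we have $\mu b_j=b_{j+1}+a_j/t$ for $0\le j\le d$. For $0\le x\le X$ we have $xa_j<t$. Induction on $j$ therefore gives
$$f^j(x)=xb_j,\qquad E_j(x)=xa_j/t.$$

Now set $W_{d+1}=X$ and $a_{d+1}=0$. Define $W_{i-1}=\lceil\mu W_i\rceil+a_i$ for $i=d+1,\dots,1$, and put $W=W_0$. Then
$$W_{i-1}-\mu W_i\in[a_i,a_i+1)\subseteq[0,\mu),$$
so the definitions above recover these $W_i$ and $a_i$. Also $W\ge\mu$. Conditions (G1)–(G4) follow. The pair $(\mu,W)$ is realized in the three cases by $(1/W,\mu/W)$, $(\mu,W)$ and $(t,t\mu,tW)$ respectively.

*The valuations that are not good form the solution set of a flat PTA.* Failure of $e>0$ or of $1\le\mu\le W$ is tested directly. Otherwise we use a $\mu$-system. Its unknowns $W_i$ and $a_i$ are determined by
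$$W_0\le W<W_0+1,\qquad \mu W_i\le W_{i-1}<\mu W_i+\mu,\qquad a_i\le W_{i-1}-\mu W_i<a_i+1.$$

Some disjuncts express a failure of (G1). For instance, $\mu\in\mathbb Z$ is expressed by $n=\mu$.

The other disjuncts assume $X\ge1$ and $a_i\le X$ for all $i$. They guess $x<X$. They have unknowns for $f^j(y)$, with $j\le d+1$ and $y\in\{1,x,x+1,a_1,\dots,a_d\}$, determined by constraints $n'\le\mu n<n'+1$. Each of them states that one equality of (G2)–(G4) fails, with $<$ or with $>$.

This $\mu$-system has a solution exactly when the valuation is not good. Its solutions are small. Indeed $a_i\le W_{i-1}\le W$ and $\mu W_i\le W_{i-1}$, while for $y\le X$ and $j\le d$,
$$\mu f^j(y)\le\mu^{d+1}W_{d+1}\le W.$$

The resulting flat PTA therefore fails to be universal if and only if the Diophantine system is solvable.

For the last claim, every pair with $2k+l\ge3$ contains one of the three cases, since extra parameters can be left unused. The other pairs are covered by Theorems 2 and 3. ∎

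### 5.2 Emptiness

**Proposition 2.** Emptiness is undecidable for flat PTAs with three parameters, each of which may be integer or rational.

*Proof.* Name the parameters $P$, $Q$ and $W$, and fix a Diophantine system. Take unknowns $n$, $a_j$ and $c_{ij}$. Require $n=P$, $n\ge2$, $a_j<P$, $c_{ij}<P$, and
$$Q=\sum_{j=1}^da_jP^{2j-2},\qquad Qa_i=\sum_{j=1}^dc_{ij}P^{2j-2}\quad(1\le i\le d).$$
With auxiliary unknowns for Horner's scheme, each product multiplies one unknown by one parameter, as Lemma 3 requires.

Since $a_ia_j<P^2$, uniqueness of expansions in base $P^2$ gives $c_{ij}=a_ia_j$. The Diophantine equations are thus linear in these unknowns, and we add them. Apply Lemma 3 with $B=W$.

A valuation that reaches the target yields a solution of the Diophantine system. Conversely, given a solution, choose a large integer $P$, the corresponding $Q$, and a large enough integer $W$. ∎

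We do not settle emptiness for two parameters when at least one is rational. The next result shows that a decision procedure would have consequences in number theory.

**Proposition 3.** Let $F(s,t)=\sum_{i=0}^dF_is^it^{d-i}$ have integer coefficients, with $d\ge2$, and let $C\in\mathbb N$. In each of cases 1 and 2 of Theorem 4, one can build a flat PTA whose solution set is nonempty if and only if $|F(s,t)|\le Ct$ for some coprime integers $s,t\ge1$.

*Proof.* Test $e>0$ and $\mu>0$, and use the $\mu$-system
$$n_0\ge1,\qquad n_{i+1}=\mu n_i\quad(0\le i\le d-2),\qquad\Big|\sum_{i<d}F_in_i+F_d\,\mu n_{d-1}\Big|\le C.$$
Write $\mu=s/t$ in lowest terms. The equalities can be satisfied exactly when $n_0=kt^{d-1}$ for an integer $k\ge1$. The last constraint then reads $k|F(s,t)|\le Ct$, which is easiest to satisfy with $k=1$. A solution is small once $W$ is a large enough integer. ∎

For irreducible $F$ of degree $d\ge4$, this inequality has finitely many solutions, by Roth's theorem [Rot55]. Further tests on $\mu$ can exclude the solutions already found, so an emptiness algorithm would list them all. To our knowledge, no algorithm is known to do this for general $F$.

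## 6 Conclusion and perspectives

### 6.1 Conclusion

In p-flat PTAs with one rational parameter, the constants towards which the parameter bounds converge are rational, finite in number and computable. Near each of them the parameter can be extrapolated periodically. This answers the question of [AA22] for this class, and gives exact synthesis for reachability and liveness with any number of clocks. With more parameters, the method works wherever no two drifts vanish together. It cannot be extended to all domains, since universality is undecidable with two bounded rational parameters.

### 6.2 Future works

The main question left open is emptiness for two parameters when at least one is rational. Proposition 3 suggests looking for a procedure relative to an oracle for Diophantine approximation.

We have neither bounded the complexity of our construction nor implemented it. A direct computation of the drifts, avoiding Parikh's theorem, would be a first step towards using parameter extrapolation in a model checker.
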